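# STOCHASTIC VARIATIONAL INEQUALITIES: THE EXACT APPROXIMATION THRESHOLD OF RESIDUAL MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected residual minimization (ERM) formulation of a stochastic variational inequality, built on the gap function, is known to be convex for affine mappings that are monotone in the mean. We determine how well it can be solved for nonlinear monotone mappings, with compact feasible sets and affine recourse. To a smooth monotone cost function $c$ on a polytope we attach an explicit index $\kappa\in[1,\infty]$. For problems assembled from copies of $c$ and any finite $\lambda\ge\kappa$, we mix the ERM stationarity condition and the expected value formulation with weights $1/\lambda$ and $1-1/\lambda$. Every solution of the mixed problem has expected residual at most $\lambda$ times the global minimum. Sampling methods reach this bound in the limit. For rational data and finitely many scenarios, it is reached in polynomial time up to any additive error. Conversely, for every $c$ that can be evaluated exactly with its Jacobian in polynomial time, every factor below $\kappa$ is NP-hard to achieve, already with two scenarios. For nonnegative scalar costs the same threshold holds on acyclic traffic networks with one random link. With quartic Bureau of Public Roads costs and link flows that vary by at most a factor $r$, it equals $\max\{1,3(r-1)/2\}$.

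**Key words.** Stochastic variational inequalities, expected residual minimization, gap function, global optimization, smoothing sample average approximation, hardness of approximation, traffic equilibrium.

**AMS subject classifications.** 90C33, 90C15, 90C60, 90B20.

## 1. Introduction

Given a closed convex set $X\subseteq\mathbb R^n$ and a continuous mapping $F$, the variational inequality VI$(X,F)$ asks for $x\in X$ with $(y-x)^TF(x)\ge0$ for all $y\in X$. When $F$ and $X$ depend on a random vector $\xi\in\Xi$ and the decision precedes the observation, there is usually no point that solves all realizations. Two substitutes are in common use.

- The *expected value* (EV) formulation [10] solves the variational inequality for the mean of $F$.
- The *expected residual minimization* (ERM) formulation [4] minimizes the mean of a function that measures the failure of equilibrium in each realization.

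Chen, Wets and Zhang [6] extended the second approach to random feasible sets $X_\xi$. A decision $x\in D$ is corrected to a point $u(\xi,x)\in X_\xi$ by an affine recourse rule, and the residual is the gap at that point:

$$f(\xi,x)=\max_{y\in X_\xi}\,(u(\xi,x)-y)^TF(\xi,u(\xi,x)).\tag{1.1}$$

The ERM problem is

$$\varphi^*=\min_{x\in D}\varphi(x),\qquad \varphi(x)=E[f(\xi,x)].\tag{1.2}$$

They proved that $\varphi$ is convex if $F(\xi,x)=M_\xi x+q_\xi$ and $E[M_\xi]$ is positive semidefinite. Convexity results for related models based on the regularized gap function appear in [1, 5, 12].

The mappings met in applications are often nonlinear. The traffic examples of [6], for instance, include costs of degree two and four. For such mappings it is known that minimizers and stationary points of sampled problems converge to their counterparts [6, 14]; see [24] for recent general results. These theorems do not compare a stationary point with a global minimizer. For a deterministic monotone problem no comparison is needed, since descent on the gap function leads to a solution [15]. With two scenarios, however, $\varphi$ can have a local minimum of positive value while $\varphi^*=0$ (Example 2.2). To our knowledge, neither a global guarantee nor a complexity bound has been available for (1.2) with nonlinear monotone mappings outside the convex case.

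Both questions are governed by one number.

DEFINITION 1.1. *For a continuously differentiable $c:\mathbb R^l\to\mathbb R^l$, let*

$$m_c(v,z)=(z-v)^T(c(z)-c(v)),\qquad R_c(v,z)=c(z)-c(v)-\nabla c(v)(z-v).$$

*Suppose that $c$ is monotone on a compact convex set $Z$, that is, $m_c\ge0$ on $Z\times Z$. For $\lambda\ge1$ put*

$$\delta_\lambda(c,Z)=\max_{v,z,w\in Z}\{(w-v)^TR_c(v,z)-\lambda m_c(v,z)\}.$$

*The* index *of $(c,Z)$ is $\kappa(c,Z)=\inf\{\lambda\ge1\mid\delta_\lambda(c,Z)=0\}$, with $\inf\emptyset=\infty$. A stochastic VI is* generated by $(c,Z)$ *if*

$$F(\xi,y)=q_\xi+\sum_j a_j(\xi)B_j^Tc(B_jy+z_j^0),\qquad B_jX_\xi+z^0_j\subseteq Z,\tag{1.3}$$

*with finitely many integrable weights $a_j(\xi)\ge0$.*

The function $\lambda\mapsto\delta_\lambda(c,Z)$ is nonnegative, continuous and nonincreasing, so it vanishes exactly when $\lambda\ge\kappa(c,Z)$. In a traffic network, $j$ runs over the links, $c$ is the delay function and $Z$ is the range of the normalized link flows. Taking $l>1$ allows asymmetric interactions between links or vehicle classes.

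Our main result, Theorem 4.3, is that $\kappa(c,Z)$ is the exact threshold of polynomial-time approximation for (1.2). It holds for every monotone $c$ on a rational polytope $Z$ such that $c$ and $\nabla c$ can be evaluated exactly in polynomial time. With rational data and finitely many scenarios, any rational factor $\lambda\ge\kappa(c,Z)$ can be achieved up to an arbitrarily small additive error, and any smaller factor is NP-hard. The optimal factor comes from combining the EV- and ERM-formulations:

$$0\in\frac1\lambda\,\partial\varphi(x)+\Big(1-\frac1\lambda\Big)\bar F(x)+N_D(x),\tag{1.4}$$

where $\bar F$ is the mean mapping. Neither EV-solutions nor ERM stationary points alone admit a guarantee in terms of the index.

Several ideas have precedents elsewhere. Seeking local solutions of a modified problem is the principle of non-oblivious local search [13], and inequality (2.3) below is of the type studied in [19] under the name of linearizability. Adding the gradient of a squared residual to a game's vector field was proposed in [16] to stabilize training. Two-prover systems were used for the hardness of nonlinear programming in [3], and the subset variables in Lemma 4.1 are in the spirit of Feige's partition systems [8]. Tight bounds that depend only on the cost functions are known for the price of anarchy [21] and for minimum social cost in atomic congestion games [18]. In our traffic problems the flows are continuous and each scenario alone reduces to a convex program, so the hardness is caused by the uncertainty.

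In Section 2, we prove the global guarantee for (1.4). In Section 3, we show how to reach it by smoothing sample average approximation (SSAA), by stochastic approximation and by the ellipsoid method. In Section 4, we prove the matching hardness result and also find the threshold for strongly monotone mappings with Lipschitz Jacobians. In Section 5, we transfer the results to traffic networks and evaluate them for Bureau of Public Roads (BPR) functions.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathbf 1$ for the vector of ones, $\nabla F$ for the Jacobian in the second argument, $\partial$ for the Clarke generalized gradient and $N_D$ for the normal cone. A task is called NP-hard if a polynomial-time algorithm for it would imply P = NP.

## 2. A mixed formulation

The following assumption is in force throughout.

ASSUMPTION 1.

*(i) The set $D$ is nonempty, compact and convex. The sets $X_\xi$ are nonempty, compact, convex, uniformly bounded and measurable in $\xi$.*

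*(ii) $u(\xi,x)=P_\xi x+u^0_\xi\in X_\xi$ for all $x\in D$, with $P_\xi$ and $u^0_\xi$ measurable and bounded.*

*(iii) $F$ is measurable in $\xi$ and continuously differentiable in its second argument. On an open convex set containing the closure of $\bigcup_\xi X_\xi$, both $\|F(\xi,\cdot)\|$ and $\|\nabla F(\xi,\cdot)\|$ are at most $\ell(\xi)$, where $E[\ell(\xi)^2]<\infty$.*

In [6], $X_\xi=\{y\ge0\mid Ay=b_\xi\}$ and $u(\xi,x)=(I-A^\dagger A)x+A^\dagger b_\xi$, and it is shown there that $D$ may be taken compact. We say that the problem has a *fixed feasible set* if $X_\xi=D$ and $u(\xi,x)=x$.

Write $u=u(\xi,x)$ and $u'=u(\xi,x')$, and let $m_\xi,R_\xi$ be the quantities $m_c,R_c$ for $c=F(\xi,\cdot)$. Define

$$\bar F(x)=E[P_\xi^TF(\xi,u)],\qquad G_\lambda(\xi,x,y)=P_\xi^T\big(\lambda F(\xi,u)+\nabla F(\xi,u)^T(u-y)\big).$$

For a fixed feasible set, VI$(D,\bar F)$ is the EV-formulation. Let $Y(\xi,x)$ be the set of maximizers in (1.1). This set is convex and $G_1$ is affine in $y$. The rules for pointwise maxima and for integrals of regular functions [7, Sections 2.7 and 2.8] therefore give

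$$\partial f(\xi,x)=\{G_1(\xi,x,y)\mid y\in Y(\xi,x)\},\qquad\partial\varphi(x)=E[\partial f(\xi,x)].\tag{2.1}$$

The *defect* $\delta_\lambda$ of the stochastic VI is defined by

$$\delta_\lambda(\xi,x,x')=\max_{y\in X_\xi}(y-u)^TR_\xi(u,u')-\lambda m_\xi(u,u'),\qquad \delta_\lambda=\max_{x,x'\in D}E[\delta_\lambda(\xi,x,x')].$$

LEMMA 2.1. *For $\lambda\ge1$, $x,x'\in D$ and $y\in X_\xi$,*

$$(u-y)^TF(\xi,u)+G_\lambda(\xi,x,y)^T(x'-x)\le\lambda f(\xi,x')+(y-u)^TR_\xi(u,u')-\lambda m_\xi(u,u').\tag{2.2}$$

*Proof.* Let $h=u'-u=P_\xi(x'-x)$ and $k=y-u$. The point $u+k/\lambda$ belongs to $X_\xi$. Using it as a candidate in the maximum that defines $f(\xi,x')$, we get

$$\begin{aligned}\lambda f(\xi,x')&\ge(\lambda h-k)^TF(\xi,u')\\&=\lambda h^TF(\xi,u)+\lambda m_\xi(u,u')-k^T\big(F(\xi,u)+\nabla F(\xi,u)h+R_\xi(u,u')\big).\end{aligned}$$

This is (2.2) after rearrangement. □

THEOREM 2.2. *For every $\lambda\ge1$, problem (1.4) has a solution, and every solution $x$ satisfies*

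$$\varphi(x)\le\lambda\varphi^*+\delta_\lambda.$$

*Proof.* The mapping $\mathcal G=\partial\varphi+(\lambda-1)\bar F$ is upper semicontinuous on $D$, with nonempty compact convex values in some closed ball. Apply Kakutani's theorem to

$$(x,g)\mapsto\big(\operatorname{argmin}_{x'\in D}g^Tx'\big)\times\mathcal G(x)$$

on the product of $D$ and this ball. A fixed point yields a solution of (1.4).

Let $x\in D$ and $g\in\mathcal G(x)$. By (2.1), $g$ is the expectation of a measurable function whose value at almost every $\xi$ is $G_\lambda(\xi,x,y)$ for some $y\in Y(\xi,x)$. Taking expectations in (2.2) gives

$$\varphi(x)+g^T(x'-x)\le\lambda\varphi(x')+\delta_\lambda\qquad\text{for all }x'\in D.\tag{2.3}$$

At a solution of (1.4), $g$ can be chosen so that $g^T(x'-x)\ge0$ on $D$. It remains to let $x'$ be a minimizer of $\varphi$. □

PROPOSITION 2.3.

*(i) If the stochastic VI is generated by $(c,Z)$, then $\delta_\lambda\le\delta_\lambda(c,Z)\sum_jE[a_j(\xi)]$. In particular, $\delta_\lambda=0$ for $\lambda\ge\kappa(c,Z)$. This remains true if a monotone affine mapping is added to each $F(\xi,\cdot)$.*

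*(ii) Suppose that $\|P_\xi\|\le1$, $\operatorname{diam}X_\xi\le d$, $\nabla F(\xi,\cdot)$ is $L$-Lipschitz on $X_\xi$, and $(x'-x)^T(\bar F(x')-\bar F(x))\ge\beta\|x'-x\|^2$ on $D$ for some $\beta\ge0$. Then $\delta_\lambda=0$ whenever $2\lambda\beta\ge Ld$.*

*Proof.* (i) Let $v_j,z_j,w_j\in Z$ be the images of $u,u',y$ under $B_j(\cdot)+z_j^0$. Then

$$(y-u)^TR_\xi(u,u')-\lambda m_\xi(u,u')=\sum_ja_j(\xi)\big[(w_j-v_j)^TR_c(v_j,z_j)-\lambda m_c(v_j,z_j)\big].$$

A monotone affine term leaves $R_\xi$ unchanged and does not decrease $m_\xi$.

(ii) We have $\|R_\xi(u,u')\|\le\frac L2\|x'-x\|^2$ and $E[m_\xi(u,u')]=(x'-x)^T(\bar F(x')-\bar F(x))$. □

Part (ii) needs monotonicity only in the mean. With $L=\beta=0$ and $\lambda=1$, it recovers the global optimality of stationary points in the affine case of [6].

The next two examples show that both terms of (1.4) are needed. Both have a fixed feasible set and two equally likely scenarios.

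**Example 2.1.** Let $D=[0,1]$ and $F(\xi,x)=x+\xi$ with $\xi=\pm s$, $0<s<1$. Here $\delta_1=0$. The EV-solution is $0$, and $\varphi(0)=s/2$, whereas $\varphi(s)=s^2$. The ratio is unbounded as $s\downarrow0$.

**Example 2.2.** Let $D=[0,1]\times[0,6]$, $\xi\in\{0,1\}$ and

$$F(\xi,x)=(x_1,\ x_2+x_1^2-x_1+6\xi)^T.$$

Both mappings are strongly monotone on $D$, and $\varphi(0,0)=0$. For small $s,t\ge0$,

$$\varphi(1-s,t)=1-2s+3\max\{s,t\}+O(s^2+t^2).$$

Thus $(1,0)$ is a strict local minimizer with value $1$. With $h=x'-x$, we have $R_\xi=(0,h_1^2)^T$ and $m_\xi\ge\frac34h_1^2$, so $\delta_8=0$. Hence every solution of (1.4) with $\lambda=8$ is a global minimizer.

## 3. Sampling and polynomial-time methods

Let $\xi^1,\xi^2,\dots$ be an iid sample. Let $\psi(\xi,y)$ be measurable in $\xi$, continuous and strictly convex in $y\in X_\xi$, and bounded in absolute value by $\bar\psi$. For $\mu>0$ put

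$$\tilde f(\xi,x,\mu)=\max_{y\in X_\xi}\{(u-y)^TF(\xi,u)-\mu\psi(\xi,y)\}.\tag{3.1}$$

For traffic problems, the negative entropy of the path flows gives the exponential smoothing used in [6]. Denote by $\Phi^N_\mu(x)$ and $\bar F^N(x)$ the averages of $\tilde f(\xi^i,x,\mu)$ and $P_{\xi^i}^TF(\xi^i,u(\xi^i,x))$ over $i\le N$. The SSAA version of (1.4) is

$$0\in\nabla\Phi^N_\mu(x)+(\lambda-1)\bar F^N(x)+N_D(x).\tag{3.2}$$

THEOREM 3.1. *Let $\lambda\ge1$.*

*(i) Problem (3.2) has a solution. Almost surely, every choice of solutions $x^N_\mu$ satisfies*

$$\limsup_{N\to\infty,\ \mu\downarrow0}\varphi(x^N_\mu)\le\lambda\varphi^*+\delta_\lambda.$$

*(ii) Let $\Gamma>0$ satisfy $\Gamma^2\ge E[\max_{x\in D,\,y\in X_\xi}\|G_\lambda(\xi,x,y)\|^2]$. Starting from $x^1\in D$, choose $y^i\in Y(\xi^i,x^i)$ measurably and set*

$$x^{i+1}=\operatorname{proj}_D\big(x^i-\gamma G_\lambda(\xi^i,x^i,y^i)\big),\qquad\gamma=\frac{\operatorname{diam}D}{\Gamma\sqrt N}.$$

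*Then a uniformly chosen point $\hat x$ among $x^1,\dots,x^N$ satisfies*

$$E[\varphi(\hat x)]\le\lambda\varphi^*+\delta_\lambda+\frac{\Gamma\operatorname{diam}D}{\sqrt N}.$$

*Proof.* Let $x^*$ solve (1.2).

(i) The maximizer $y_\mu$ in (3.1) is unique. Hence $\tilde f$ is continuously differentiable in $x$, with gradient $G_1(\xi,x,y_\mu)$. So (3.2) is a continuous VI on a compact convex set, and it has a solution.

Moreover, $(u-y_\mu)^TF(\xi,u)\ge f(\xi,x)-2\mu\bar\psi$. Averaging (2.2) with $x=x^N_\mu$, $x'=x^*$ and $y=y_\mu$, and using (3.2), we obtain

$$\frac1N\sum_{i=1}^Nf(\xi^i,x^N_\mu)\le\frac1N\sum_{i=1}^N\big[\lambda f(\xi^i,x^*)+\delta_\lambda(\xi^i,x^N_\mu,x^*)\big]+2\mu\bar\psi.$$

The functions $f(\xi,\cdot)$ and $\delta_\lambda(\xi,\cdot,x^*)$ are continuous on the compact set $D$ and dominated by a multiple of $\ell(\xi)$. Their sample averages therefore converge uniformly to their expectations, almost surely [23, Chapter 7]. This proves (i).

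(ii) We use the standard projection estimate [17], and may assume $\operatorname{diam}D>0$. With $g^i=G_\lambda(\xi^i,x^i,y^i)$,

$$2\gamma(g^i)^T(x^i-x^*)\le\|x^i-x^*\|^2-\|x^{i+1}-x^*\|^2+\gamma^2\|g^i\|^2.$$

Since $\xi^i$ is independent of $x^i$, (2.2) gives $E[\varphi(x^i)]\le\lambda\varphi^*+\delta_\lambda+E[(g^i)^T(x^i-x^*)]$. Summing over $i\le N$ completes the proof. □

Call an instance *rational* if the following hold. The set $\Xi$ is finite, the sets $D$ and $X_\xi$ are polytopes given by linear constraints, and these constraints, the probabilities, $P_\xi$ and $u^0_\xi$ are rational. At rational points of $X_\xi$, the values of $F$ and $\nabla F$ are rational and computable in polynomial time. Their norms on $X_\xi$ are at most exponential in a fixed polynomial of the input size.

THEOREM 3.2. *Given a rational instance and rational numbers $\lambda\ge1$ and $\varepsilon>0$, a point $x\in D$ with $\varphi(x)\le\lambda\varphi^*+\delta_\lambda+\varepsilon$ can be computed in time polynomial in the bit size of these data.*

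*Proof.* Passing to its affine hull, we may assume that $D$ has nonempty interior. We use the central-cut ellipsoid method [9, Theorem 3.2.1] in the following form. Suppose each query point $x^i$ is answered by a nonzero rational vector $g^i$. After a time polynomial in the input size and $\log(1/\nu)$, the part of the initial ball that satisfies all inequalities $(g^i)^T(x-x^i)\le0$ has volume at most $\nu$.

Start with a ball containing $D$. If $x^i\notin D$, answer with the outer normal of a violated constraint. If $x^i\in D$, solve one linear program per scenario to obtain $\varphi(x^i)$ and some $g^i\in\mathcal G(x^i)$. If this $g^i$ is zero, return $x^i$, which satisfies the bound by (2.3).

The function $\varphi$ has a Lipschitz constant of polynomial bit size. So there is $\eta\in(0,1)$ of polynomial bit size with $\varphi\le\varphi^*+\varepsilon/\lambda$ on $D'=(1-\eta)x^*+\eta D$. Choose $\nu<\operatorname{vol}D'$ of polynomial bit size. At termination, there are $x'\in D'$ and $i$ with $(g^i)^T(x'-x^i)>0$. Since $x'\in D$, this cut does not come from a constraint. By (2.3),

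$$\varphi(x^i)\le\lambda\varphi(x')+\delta_\lambda\le\lambda\varphi^*+\delta_\lambda+\varepsilon.$$

We return the best feasible query point. □

## 4. The approximation threshold

A pair $(c,Z)$ as in Definition 1.1 is *admissible* if $Z$ is a rational polytope and, at rational points of $Z$, the values of $c$ and $\nabla c$ are rational and computable in polynomial time. Monotone polynomial mappings with rational coefficients are examples. The pair is fixed, and the other data in (1.3) are rational and belong to the input.

We rely on the hardness of label cover, a consequence of the PCP theorem and Raz's parallel repetition theorem [20]; see [2, Chapter 22]. It states that for every $\gamma\in(0,1)$ there is a finite alphabet $\Sigma$ for which the following task is NP-hard. The input is a bipartite graph on $I\cup J$, in which all vertices of $I$ have the same positive degree, and a map $\pi_{ij}:\Sigma\to\Sigma$ for each edge. An edge is satisfied by labels $a_i,a_j$ if $\pi_{ij}(a_i)=a_j$. The task is to distinguish between two cases:

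(a) some labeling satisfies all edges;

(b) no labeling satisfies more than a fraction $\gamma$ of the edges.

LEMMA 4.1. *Fix a rational $\theta\in(0,1)$ and $\gamma\in(0,1)$. Let the input be a 0-1 matrix $H$ without zero columns such that $S=\{s\ge0\mid Hs=\mathbf 1\}\ne\emptyset$, and a rational probability vector $\omega$. It is NP-hard to distinguish between*

*(Y) $S$ contains a 0-1 vector $s^*$ with $\omega^Ts^*=\theta$;*

*(N) $\sum_j\omega_j(s_j-\theta)^2\le\gamma$ for all $s\in S$.*

*Proof.* Given a label cover instance, introduce nonnegative variables $t_{ia}$ for $i\in I\cup J$, $a\in\Sigma$, and $s_{iT}$ for $i\in I$, $T\subseteq\Sigma$. Together they form the vector $s$. Impose

$$\sum_at_{ia}=1,\qquad t_{jb}+\sum_{a:\,\pi_{ij}(a)\ne b}t_{ia}=1,\qquad s_{iT}+\sum_{a\notin T}t_{ia}=1,$$

the second equation for every edge $ij$ and every $b\in\Sigma$. Give $s_{iT}$ the weight $\theta^{|T|}(1-\theta)^{|\Sigma|-|T|}/|I|$, and give the other variables weight zero.

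Thus $s_{iT}=\sum_{a\in T}t_{ia}$, and under the weights each label lies in $T$ independently with probability $\theta$. For fixed $i$, the variable $s_{iT}$ has mean $\theta$ and variance $\theta(1-\theta)\sum_at_{ia}^2$.

In case (a), the indicator vectors of a satisfying labeling give (Y). Instances with $S=\emptyset$ therefore belong to case (b). They are recognized by linear programming and can be discarded.

In case (b), take any point of $S$. Label $i\in I$ by a maximizer $a_i$ of $t_{ia}$, and label $j\in J$ at random with probabilities $t_{jb}$. The edge $ij$ is satisfied with probability $t_{j,\pi_{ij}(a_i)}\ge t_{ia_i}\ge\sum_at_{ia}^2$. As the degrees in $I$ are equal,

$$\frac1{|I|}\sum_{i\in I}\sum_at_{ia}^2\le\gamma.\tag{4.1}$$

This implies (N). □

For $v,z,w\in Z$ and $\theta\in(0,1)$, set

$$V_Y=\theta\,m_c(v,z),\qquad V_N=(w-v)^T\big[\theta c(z)+(1-\theta)c(v)-c(v+\theta(z-v))\big].\tag{4.2}$$

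LEMMA 4.2. *Let $(c,Z)$ be admissible. Fix rational $v,z,w\in Z$, $\theta,\alpha\in(0,1)$ and $\eta>0$. For rational instances generated by $(c,Z)$, it is NP-hard to distinguish between*

$$\varphi^*\le V_Y\qquad\text{and}\qquad\varphi^*\ge(1-\alpha)V_N-\eta,$$

*provided the second bound exceeds the first. The instances have a fixed feasible set $\{x\ge0\mid Ax=\mathbf 1\}$ with a 0-1 matrix $A$, and two scenarios that differ in one entry of $q_\xi$.*

*Proof.* Constants can be absorbed in $q_\xi$, so we may replace $c$ by $c-c(v)$ and assume $c(v)=0$. Put $h=z-v$ and $k=w-v$. Take $H,\omega$ from Lemma 4.1, with $\gamma$ to be chosen below, and let

$$D=\{x=(\sigma,\tau)\ge0\mid H\sigma+\tau\mathbf 1=\mathbf 1\},\qquad z_j(x)=v+\sigma_jh+\tau k.$$

Since $H$ has no zero column, $\sigma_j+\tau\le1$ on $D$. Thus $z_j(x)$ is a convex combination of $v,z,w$ and lies in $Z$. Let $\xi=1$ with probability $\alpha$ and $\xi=0$ otherwise. Define the components of $F$ by

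$$F_{\sigma_j}=\omega_jh^Tc(z_j(x)),\qquad F_\tau=k^T\Big(\sum_j\omega_jc(z_j(x))-\theta c(z)\Big)+M\xi,$$

where $M>0$ is a constant. This has the form (1.3), with $a_j=\omega_j$ and $B_jx=\sigma_jh+\tau k$.

In case (Y), take $x^*=(s^*,0)$. Then $c(z_j(x^*))=s_j^*c(z)$. Hence $F_{\sigma_j}=\omega_js_j^*m_c(v,z)\ge0$ and $F_\tau=M\xi\ge0$. All points of $D$ are nonnegative, so

$$f(\xi,x^*)\le(x^*)^TF(\xi,x^*)=V_Y,\qquad\xi=0,1.\tag{4.3}$$

In case (N), let $C\ge1$ bound $|h^Tc|$ and $|k^Tc|$ on $Z$, so that $|V_N|\le2C$. Fix $\tau_0\in(0,1)$, and consider any $x\in D$.

Suppose first that $\tau<\tau_0$. Then $\sigma/(1-\tau)\in S$, and consequently $\sum_j\omega_j|\sigma_j-\theta|\le\sqrt\gamma+\tau_0$. Use $y=(0,1)\in D$ in (1.1). As $c$ is Lipschitz on $Z$,

$$\begin{aligned}f(0,x)&\ge\sum_j\omega_j\sigma_jh^Tc(z_j(x))+(1-\tau)k^T\Big(\theta c(z)-\sum_j\omega_jc(z_j(x))\Big)\\&\ge\theta h^Tc(v+\theta h)+V_N-C'(\sqrt\gamma+\tau_0),\end{aligned}$$

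where $C'$ depends only on $c$ and $Z$. The first term is nonnegative by monotonicity. Choose $\gamma$ and $\tau_0$ with $C'(\sqrt\gamma+\tau_0)\le\eta$. Since $f(1,x)\ge0$, we get $\varphi(x)\ge(1-\alpha)V_N-\eta$.

Suppose next that $\tau\ge\tau_0$. Using $y=(s,0)$ with any $s\in S$ gives $f(1,x)\ge M\tau_0-3C$. Choose a rational $M\ge(3C+2C/\alpha)/\tau_0$. Then $\varphi(x)\ge\alpha f(1,x)\ge2C\ge(1-\alpha)V_N$. □

THEOREM 4.3. *Let $(c,Z)$ be admissible and let $\lambda\ge1$ be rational. For rational instances generated by $(c,Z)$, consider the task of finding $x\in D$ with*

$$\varphi(x)\le\lambda\varphi^*+\varepsilon.\tag{4.4}$$

*(i) If $\lambda\ge\kappa(c,Z)$, it can be solved in time polynomial in the input size and $\log(1/\varepsilon)$.*

*(ii) If $\lambda<\kappa(c,Z)$, it is NP-hard for some fixed $\varepsilon>0$, even for the two-scenario instances of Lemma 4.2.*

*Proof.* Part (i) follows from Proposition 2.3(i) and Theorem 3.2.

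For (ii), we have $\delta_\lambda(c,Z)>0$. Rational points are dense in $Z$, so there are rational $v,z,w\in Z$ with $(w-v)^TR_c(v,z)>\lambda m_c(v,z)$. By (4.2),

$$V_Y/\theta=m_c(v,z),\qquad\lim_{\theta\downarrow0}V_N/\theta=(w-v)^TR_c(v,z).$$

Hence $V_N>\lambda V_Y$ for a small rational $\theta$. Choose positive rational $\alpha,\eta,\varepsilon$ so small that

$$(1-\alpha)V_N-2\eta>\lambda(V_Y+\eta)+\varepsilon.\tag{4.5}$$

If $x$ satisfies (4.4), then $\varphi(x)$, which is computable by linear programming, distinguishes the two cases of Lemma 4.2. □

The condition in the next result is a classical sufficient condition for convexity of the gap function; compare [11]. It turns out to be necessary for tractability of the ERM problem, unless P = NP.

COROLLARY 4.4. *Let $(c,Z)$ be admissible. If $z\mapsto(z-w)^Tc(z)$ is convex on $Z$ for every $w\in Z$, then every ERM problem generated by $(c,Z)$ is convex. Otherwise, solving these problems within some fixed additive error is NP-hard.*

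*Proof.* The first-order Taylor remainder of this function at $v$ is $m_c(v,z)-(w-v)^TR_c(v,z)$. So the condition is equivalent to $\kappa(c,Z)=1$. When it holds, (1.3) shows that $f(\xi,\cdot)$ is a maximum of convex functions. When it fails, apply Theorem 4.3(ii) with $\lambda=1$. □

The bound of Proposition 2.3(ii) is also exact.

THEOREM 4.5. *Fix rational $\beta,L,d>0$ and $\lambda\ge1$. Consider rational instances with a fixed feasible set of diameter at most $d$, on which each $F(\xi,\cdot)$ is strongly monotone with modulus $\beta$ and has an $L$-Lipschitz Jacobian. If $\lambda\ge Ld/(2\beta)$, then (4.4) can be achieved in polynomial time. If $\lambda<Ld/(2\beta)$, it is NP-hard for some fixed $\varepsilon>0$, even for quadratic mappings and two scenarios.*

*Proof.* The first statement follows from Proposition 2.3(ii) and Theorem 3.2. For the second, choose small rational $\rho,\alpha>0$ such that $d'=d-2\rho$ and $\beta'=\beta+L\rho/2$ satisfy $(1-\alpha)Ld'/2>\lambda\beta'$.

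Take a label cover instance with $S\neq\emptyset$. By taking disjoint copies, we may assume that $|I|$ is a square. Let $\Pi$ be the polytope of the vectors $\sigma=\rho|I|^{-1/2}(t_{ia})_{i\in I,a\in\Sigma}$ that arise from points of $S$. Its linear description is obtained by eliminating the other variables through their defining equations. All $\sigma\in\Pi$ satisfy $\sigma\ge0$ and $\|\sigma\|\le\rho$. In case (a), some $\sigma^*\in\Pi$ has norm $\rho$. In case (b), (4.1) gives $\|\sigma\|^2\le\gamma\rho^2$ on $\Pi$.

Let $D=\Pi\times[0,d']$, let $\xi$ be as in Lemma 4.2, and put

$$F(\xi,\sigma,\tau)=\Big(\beta'\sigma,\ \ \beta'\tau+\tfrac L2(\|\sigma\|^2-\rho^2)+M\xi\Big).$$

Then $\operatorname{diam}D\le d$. The Jacobian is $L$-Lipschitz, and its symmetric part has eigenvalues at least $\beta'-L\rho/2=\beta$.

In case (a), $F(\xi,\sigma^*,0)\ge0$, and so $\varphi^*\le\beta'\rho^2$. In case (b), the choices $y=(\sigma,d')$ and $y=(\sigma,0)$ give

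$$f(0,x)\ge(d'-\tau)\big(\tfrac L2(1-\gamma)\rho^2-\beta'\tau\big),\qquad f(1,x)\ge\tau\big(M-\tfrac L2\rho^2\big).$$

Use the first inequality for $\tau<\tau_0$ and the second for $\tau\ge\tau_0$. For small $\gamma,\tau_0$ and large $M$, they give a lower bound on $\varphi^*$ as close as we wish to $(1-\alpha)Ld'\rho^2/2$. This number exceeds $\lambda\beta'\rho^2$, so (4.4) with a small fixed $\varepsilon$ separates (a) from (b). □

## 5. Application to traffic equilibrium

**5.1. Networks.** Consider a directed graph with a set of origin-destination (OD) pairs. All paths joining these pairs are available and are listed in the input. Let $A$ and $\Delta$ be the OD-path and link-path incidence matrices, and let $b_\xi$ be the demand. Wardrop's equilibrium is the VI with

$$X_\xi=\{y\ge0\mid Ay=b_\xi\},\qquad F(\xi,y)=\Delta^TT(\xi,\Delta y),$$

where $T$ is the vector of link travel times. When the demand is deterministic, we use the fixed feasible set.

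Let $Z=[z_-,z_+]\subset[0,\infty)$, and let $c$ be nonnegative and nondecreasing on $Z$. A *$(c,Z)$-network* has link times

$$T_e(\xi,v_e)=t_e(\xi)+a_e(\xi)\,c(v_e/C_e),\qquad t_e,a_e\ge0,\quad C_e>0,\tag{5.1}$$

where $v_e/C_e\in Z$ for all feasible flows on every link with $a_e\not\equiv0$. Such a problem is generated by $(c,Z)$, with weights $C_ea_e(\xi)$. Here $\bar F$ is the gradient of the expected Beckmann potential. Thus (1.4) is the stationarity condition for

$$\min_{x\in D}\ \varphi(x)+(\lambda-1)E\Big[\sum_e\int_0^{(\Delta u(\xi,x))_e}T_e(\xi,s)\,ds\Big].$$

The feasible set of a network is only a product of simplices. To transfer Lemma 4.2, we enforce its equations by steep links and let their travel times act as Lagrange multipliers.

LEMMA 5.1. *Let $(c,Z)$ be as above, admissible, with $c$ nonconstant on $Z$. An instance of Lemma 4.2 can be converted in polynomial time into an acyclic $(c,Z)$-network whose optimal value is at most $V_Y+\eta$ in case (Y) and at least $(1-\alpha)V_N-2\eta$ in case (N). Each OD-pair has at most two paths. The only random datum is one $t_e(\xi)$, which takes two values. If links with increasing affine times are also allowed, the remaining links can be made to satisfy $\sum_eC_ea_e=1$.*

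*Proof.* *Step 1: a separable form.* For each $j$, add to $x$ the *load variable* $(z_j(x)-z_-)/(z_+-z_-)\in[0,1]$. Its defining equation can be written with integer coefficients bounded by a constant.

We reduce all coefficients to 0 or 1. For each variable $y_i$, introduce a complement $\bar y_i$ with $y_i+\bar y_i=1$, and substitute $\bar y_i-1$ for $-y_i$. Replace an integer multiple of a variable by a sum of new copies of it. Each copy is tied to the complement of that variable by requiring their sum to be $1$. Call all variables obtained so far *primary*.

Next, for each occurrence of a primary variable $y_i$ in an equation, introduce a *secondary* variable whose sum with $y_i$ is $1$. These are the equations of the *first kind*. Rewrite each earlier equation in terms of its secondary variables. These are the equations of the *second kind*.

The result is a polytope $Y=\{y\in[0,1]^n\mid Ky=b\}$, with an $m\times n$ 0-1 matrix $K$, that is affinely isomorphic to the feasible set of Lemma 4.2. Define $\hat F_i(\xi,y)$ as

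- the corresponding entry of $q_\xi$ in (1.3), if $y_i$ is a component of $x$;
- $\omega_j(z_+-z_-)\,c(z_-+(z_+-z_-)y_i)$, if $y_i$ is the $j$th load variable;
- zero otherwise.

Then $(y-y')^T\hat F(\xi,y)=(x-x')^TF(\xi,x)$ for corresponding points. Hence the function

$$\hat f(\xi,y)=\max_{y'\in Y}(y-y')^T\hat F(\xi,y),\qquad y\in[0,1]^n,$$

agrees on $Y$ with the original residual.

*Step 2: the graph.* Create a link for each equation and a *cost link* for each load variable, all node-disjoint. Each variable $y_i$ receives its own origin and destination and a demand of $1$. These nodes are joined by a direct link and by a *long path*, whose flow is $y_i$.

The long path of a primary variable traverses its cost link, if there is one, and then the links of its equations of the first kind, in any order. The long path of a secondary variable traverses its link of the first kind and then its link of the second kind. Each equation $k$ also receives an OD-pair with demand $2\nu$, a direct link, and a long path through the link of that equation. We denote the flow on this path by $\zeta_k$. Consecutive parts of each long path are joined by new links with constant times. Finally, a fixed background flow can be put on any cost link or equation link by declaring its endpoints an OD-pair.

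The graph is acyclic and has no further paths between OD-pairs. Indeed, a path that traverses a link of the second kind must go directly to a destination. The links of the first kind belonging to one primary variable form a chain. This chain cannot be left for another chain, and it is connected to each link of the second kind at most once.

*Step 3: the travel times.* Give the $j$th cost link $C_e=1/(z_+-z_-)$, $a_e=\omega_j/C_e$, $t_e=0$ and background flow $C_ez_-$. Its time is then $\hat F_i$, and $\sum C_ea_e=1$ over the cost links.

Put $\rho=Ky-b+\zeta-\nu\mathbf 1$. We give the link of equation $k$ a time of the form $\text{const}+\pi_k$, where $\pi_k$ is a continuous function of $\rho_k$ that vanishes at $0$ and has slope at least $\Omega$. An affine link does this. To use (5.1) instead, take a rational interior point $z_0$ of $Z$ with $c'(z_0)>0$. Choose the background flow so that $v_e/C_e=z_0+\rho_k/C_e$. For large $C_e$, this background flow is nonnegative, and $v_e/C_e$ stays in a part of $Z$ where $c'\ge c'(z_0)/2$. Then $a_e=2C_e\Omega/c'(z_0)$ gives the required slope.

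Place the time $M\xi$ on the first link of the long path of $\tau$. By adding nonnegative constants on the two links leaving each origin, we arrange that the long path's time minus the direct link's time equals $\hat F_i+(K^T\pi)_i$ for variable $i$, and $\pi_k$ for the pair of equation $k$. The residual of the network is therefore

$$f_{\rm net}(\xi,y,\zeta)=\max_{y'\in[0,1]^n}(y-y')^T\big(\hat F(\xi,y)+K^T\pi\big)+\max_{\zeta'\in[0,2\nu]^m}(\zeta-\zeta')^T\pi.\tag{5.2}$$

*Step 4: the lower bound.* Restrict (5.2) to $y'\in Y$ and $\zeta'=\nu\mathbf 1$. This gives

$$f_{\rm net}(\xi,y,\zeta)\ge\hat f(\xi,y)+\pi^T\rho\ge\hat f(\xi,y)+\Omega\|\rho\|^2.$$

By Hoffman's bound [22, Chapter 10], the distance from $y\in[0,1]^n$ to $Y$ is at most $\|Ky-b\|$ times a constant of polynomial bit size. Also, $\hat f(\xi,\cdot)$ has a Lipschitz constant of polynomial bit size. Let $\Lambda$ be the product of these constants, and let $\varphi^*$ be the optimal value of the original instance. Then

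$$E[f_{\rm net}]\ge\varphi^*-\Lambda(\|\rho\|+\nu\sqrt m)+\Omega\|\rho\|^2\ge\varphi^*-\Lambda\nu\sqrt m-\frac{\Lambda^2}{4\Omega}.\tag{5.3}$$

*Step 5: the upper bound.* In case (Y), let $y^*\in Y$ correspond to $x^*$ in (4.3). By linear programming duality there is $\pi^*$ with

$$\max_{y'\in[0,1]^n}(y^*-y')^T\big(\hat F(0,y^*)+K^T\pi^*\big)=\hat f(0,y^*)\le V_Y.$$

The data of this linear program have polynomial bit size, uniformly in $s^*$. So we can take $\|\pi^*\|_\infty\le\Lambda'$, where $\Lambda'$ has polynomial bit size and is known in advance [22, Chapter 10].

If $\Omega\nu\ge\Lambda'$, the intermediate value theorem gives $\zeta^*\in[0,2\nu]^m$ such that $\pi=\pi^*$ at $(y^*,\zeta^*)$. Then $f_{\rm net}(0,y^*,\zeta^*)\le V_Y+2\nu m\Lambda'$. Scenario $1$ only raises the time of the long path of $\tau$, which carries no flow, so its residual is no larger.

Finally, choose $\nu\in(0,1]$ with $2\nu m\Lambda'\le\eta$ and $\Lambda\nu\sqrt m\le\eta/2$, and then $\Omega\ge\max\{\Lambda'/\nu,\Lambda^2/(2\eta)\}$. These numbers can be taken of polynomial bit size. Together with (5.3), this proves both bounds. □

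THEOREM 5.2. *Let $(c,Z)$ be admissible, with $Z\subset[0,\infty)$ an interval and $c\ge0$ on $Z$. Let $\lambda\ge1$ be rational. On rational $(c,Z)$-networks, (4.4) can be achieved in polynomial time if $\lambda\ge\kappa(c,Z)$. If $\lambda<\kappa(c,Z)$, it is NP-hard for some fixed $\varepsilon>0$. The hardness holds for acyclic networks with deterministic demand, at most two paths per OD-pair, two scenarios and one random link.*

*Proof.* The first part is a case of Theorem 4.3(i). If $\lambda<\kappa(c,Z)$, then $c$ is nonconstant. Choose the parameters as in (4.5) and apply Lemma 5.1. □

*Remark 1.* The randomness can be placed in a capacity, as in the model of [6]. Replace the time $M\xi$ by a link with background flow $C_ez_0$ and $a_e(\xi)=a_0+M\xi/c(z_0)$, and add $a_0c(z_0)$ to the direct link of $\tau$. This changes (5.2) by $O(1/C_e)$. Taking first $a_0$ and then $C_e$ large shows that an arbitrarily small relative variation of a single coefficient $a_e$ suffices for the hardness.

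**5.2. BPR functions.** The BPR travel time of integer degree $p\ge2$ is (5.1) with $c(z)=z^p$. Its random capacity is absorbed in $a_e(\xi)$. Let $Q(v,z)=\sum_{i=0}^{p-1}v^iz^{p-1-i}$, and let $Q_v$ be its derivative in $v$. From the identity $z^p-v^p=(z-v)Q$ and its derivative in $v$, we obtain

$$m_c=(z-v)^2Q,\qquad R_c=(z-v)^2Q_v.\tag{5.4}$$

Comparing coefficients gives $vQ_v\le(p-1)Q$ and $zQ_v\le(p-1)Q$. Hence

$$0\le\max\{v,z\}\,R_c(v,z)\le(p-1)\,m_c(v,z),\qquad v,z\ge0.\tag{5.5}$$

The choice $Z=[1,r]$ describes networks in which, on each link with flow-dependent time, the feasible flows are positive and differ by at most a factor $r$.

THEOREM 5.3. *Let $c(z)=z^p$ with $p\in\{2,3,4,5\}$, and let $r>1$. Then*

$$\kappa(c,[1,r])=\max\Big\{1,\ \frac{(p-1)(r-1)}2\Big\}.$$

*Proof.* By (5.4), $\kappa$ is the larger of $1$ and the supremum of $(w-v)Q_v/Q$ over $v,z,w\in[1,r]$. Taking $w=r$, $v=1$ and $z\downarrow1$ gives $(p-1)(r-1)/2$. It remains to show that $Q_v/Q\le(p-1)/2$ for $v,z\ge1$.

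If $v\le z$, then $vQ_v/Q$ is a mean of $0,\dots,p-1$ with nonincreasing weights, so it is at most $(p-1)/2$.

If $v>z$, it suffices to take $z=1$ and $v=1+s$, because $Q_v/Q$ is homogeneous of degree $-1$. Then

$$Q=\sum_{j\ge0}\binom p{j+1}s^j,\qquad Q_v=\sum_{j\ge0}(j+1)\binom p{j+2}s^j.$$

For $0\le j\le p-1$, the required inequality between the coefficients of $s^j$ reduces to $j(p-1)\le2j(j+1)$. This holds when $p\le5$. □

For the standard degree $p=4$, the ERM problem is thus convex when $r\le5/3$. For rational $r>5/3$, it is NP-hard with approximation threshold $3(r-1)/2$.

Steep costs need not cause hardness. For the queueing delay $c(z)=1/(1-z)$ on $[0,z_+]$ with $z_+<1$, one has $R_c=m_c/(1-v)$. Hence $\kappa=1$, and the ERM problem is convex.

We now drop the lower bound on the flows. Allow links with nondecreasing affine times and BPR links of degree $p$. On the latter, let $C_e$ be an upper bound on the flow, so that $Z=[0,1]$. Put $W=\sum_eC_eE[a_e(\xi)]$, summed over the BPR links. This is their total expected congestion delay when each carries the flow $C_e$.

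THEOREM 5.4. *Let $p\ge2$ be an integer and let $\lambda\ge1$ be rational. In the networks just described, every solution of (1.4) satisfies*

$$\varphi(x)\le\lambda\varphi^*+\Big(\frac{p-1}\lambda\Big)^pW.$$

*For rational instances, this bound can be reached up to any $\varepsilon>0$ in polynomial time, whereas it is NP-hard to find $x\in D$ with*

$$\varphi(x)\le\lambda\varphi^*+\frac19\Big(\frac1{4\lambda}\Big)^pW.$$

*Proof.* Let $v,z,w\in[0,1]$ with $s=\max\{v,z\}>0$. By (5.5),

$$(w-v)R_c-\lambda m_c\le\Big(\frac{p-1}s-\lambda\Big)m_c.$$

The right side can be positive only if $s=t(p-1)/\lambda$ with $t\in(0,1)$. Since $m_c\le s^{p+1}$, it is then at most

$$\Big(\frac{p-1}\lambda\Big)^p(p-1)\,t^p(1-t)\le\Big(\frac{p-1}\lambda\Big)^p.$$

The positive statements now follow from Proposition 2.3(i) and Theorems 2.2 and 3.2.

For the hardness, take $v=0$, $z=1/(4\lambda)$, $w=1$ and $\theta=1/2$ in (4.2). Then $V_Y=z^{p+1}/2$ and $V_N=(2^{-1}-2^{-p})z^p\ge z^p/4$, so $V_N-\lambda V_Y\ge z^p/8$. Thus (4.5) holds with $\varepsilon=z^p/9$ and small $\alpha,\eta$. Apply Lemma 5.1 with affine equation links, for which $W=1$. □

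Unless P = NP, no constant factor alone is therefore attainable on these networks, and for fixed $p$ the order $\lambda^{-p}$ of the additive term is optimal. On a particular instance, that term can sometimes be removed after a solution has been computed.

PROPOSITION 5.5. *In the setting of Theorem 5.4, suppose the demand is deterministic. Let $x\in D$ and a measurable selection $y(\xi)\in Y(\xi,x)$ satisfy $-E[G_\lambda(\xi,x,y(\xi))]\in N_D(x)$. Put $v=\Delta x$ and $w(\xi)=\Delta y(\xi)$. If*

$$E[a_e(\xi)w_e(\xi)]\le\Big(1+\frac\lambda{p-1}\Big)v_e\,E[a_e(\xi)]\qquad\text{on every BPR link},\tag{5.6}$$

*then $\varphi(x)\le\lambda\varphi^*$.*

*Proof.* Use (2.2) with $y=y(\xi)$ and a minimizer $x'$ of $\varphi$, and put $z=\Delta x'$. The affine links contribute a nonpositive amount to the last two terms of (2.2). The expected contribution of a BPR link is

$$C_e^{-p}\Big(E[a_e(w_e-v_e)]\,R_c(v_e,z_e)-\lambda E[a_e]\,m_c(v_e,z_e)\Big).$$

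This is nonpositive by (5.6), (5.5) and $R_c\ge0$. Taking expectations in (2.2) completes the proof. □

*Remark 2.* With $\lambda=1$, Proposition 5.5 is a test for global optimality of a stationary point of the original ERM problem. For $p=4$, it suffices that on each link the mean flow of the shortest-path assignment, weighted by $a_e(\xi)$, exceeds the planned flow by at most one third.
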